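# A MONOTONICITY PROOF OF AUBIN'S THEOREM ON CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aubin proved that, under interiority conditions and the surjectivity of a matrix of Clarke second derivatives, the solutions and multipliers of a finite dimensional convex problem are pseudo-Lipschitz in the parameters. Under the same assumptions, we obtain this result from Fenchel duality and one application of the monotonicity inequality, without any inverse function theorem. The argument also gives uniqueness for nearby parameters, and Aubin's derivative formula follows from a change of variables. A separate short proof covers his finite dimensional Inverse Function Theorem.

## INTRODUCTION

**1.** Let $X$ and $Y$ be finite dimensional Euclidean spaces, identified with their duals. Let $U$ and $V$ be proper lower semicontinuous convex functions on $X$ and $Y$, with conjugates $U^*$ and $V^*$. Each parameter $(p,y,A)\in X\times Y\times L(X,Y)$ defines two problems in duality:

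$$\min_{x\in X}\big(U(x)+V(Ax+y)-\langle p,x\rangle\big),\qquad \min_{q\in Y}\big(U^*(p-A^*q)+V^*(q)-\langle q,y\rangle\big).$$

Write $F^{-1}(p,y,A)$ for the set of pairs $(x,q)$ of minimizers whose two values add up to zero. Thus $x$ is a solution and $q$ is a Lagrange multiplier.

The main theorem of Aubin [1] concerns such a pair $(x_0,q_0)$, for a parameter $(p_0,y_0,A_0)$ satisfying the usual interiority conditions. It states that if the matrix of set-valued maps

$$M:=\begin{pmatrix}\partial^2U(x_0,p_0-A_0^*q_0)&A_0^*\\ -A_0&\big(\partial^2V(A_0x_0+y_0,q_0)\big)^{-1}\end{pmatrix}$$

is surjective, then $F^{-1}$ is pseudo-Lipschitz around this point, and its Clarke derivative is obtained by inverting $M$. Our purpose is to give a direct proof.

**2.** The earlier proofs that we know pass through a general inversion theorem. Aubin, following Lebourg, derives his from Ekeland's principle, the Robinson–Ursescu theorem, and a comparison of the Clarke cone with nearby contingent cones. Dontchev, Quincampoix & Zlateva [1] develop this into a criterion for metric regularity. The shortest current route combines the coderivative criterion of Mordukhovich [1] with the polarity between Clarke tangents and limiting normals (Rockafellar & Wets [1], Theorems 9.40 and 6.28). The work then lies in the proof of the criterion.

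It is also known that the conclusion can be strengthened. A metrically regular monotone map has a locally single-valued inverse (Dontchev & Rockafellar [1], Theorem 3G.5). Rockafellar [2] showed that Clarke cones to maximal monotone graphs are subspaces. Gfrerer [1] and Gfrerer & Outrata [1] obtain single-valued localizations from related structure, and Benko & Rockafellar [1] obtain them from strict derivatives and invariance of domain. We therefore claim no novelty for the uniqueness statement below. Our contribution is the proof.

**3.** An inversion theorem has to produce solutions as well as estimate them. In the convex problem, solutions are already available: the interiority conditions persist under perturbation, so Fenchel's theorem applies to every nearby parameter. Only an estimate is missing.

Suppose that two solutions $z$ and $z'$ are much farther apart than their parameters. Take a step from $z$ along the graph of $F$, much longer than the gap between the parameters and much shorter than the gap between the solutions. Since $M$ is surjective, we can make $(p,y)$ move in the direction of $z'-z$. The point reached and $z'$ then violate monotonicity.

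Testing monotonicity along the difference of two solutions is a classical device for proving single-valuedness (see Kenderov [1]). Passing to limits of normalized differences is familiar from the strict derivative criterion (Rockafellar & Wets [1], Theorem 9.54). What we add is the step of intermediate length. It lets these devices act on the definition of the Clarke derivative, before any regularity of $F^{-1}$ is known.

**4.** Although we do not need Aubin's Inverse Function Theorem, it is of independent interest, and we prove it too. Here we keep the variational scheme of Aubin and Lebourg. Ekeland's principle becomes the minimization of a coercive function, as in Hiriart-Urruty [1], and we take a step as long as the whole residual, as in the iteration of Graves [1]. Contingent cones and the Robinson–Ursescu theorem are then unnecessary.

**5.** Section 1 contains the definitions, Section 2 the proof of the main theorem, and Section 3 the Inverse Function Theorem. From convex analysis we use Fenchel's duality theorem, stated in Section 2, and the elementary properties of conjugates and subdifferentials.

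## 1. CLARKE TANGENT CONES AND DERIVATIVES

All spaces are finite dimensional. The definitions are those of Aubin [1].

**Definition 1**

A vector $v$ belongs to the *Clarke tangent cone* $C_K(a)$ to a set $K$ at $a\in K$ if, whenever $a_n\to a$ in $K$ and $h_n\to0+$, there exist $v_n\to v$ with $a_n+h_nv_n\in K$ for all $n$.

For a set-valued map $G$ and $b\in G(a)$, the *Clarke derivative* $CG(a,b)$ is the map whose graph is $C_{\operatorname{graph}G}(a,b)$. We write $\partial^2U$ for $C(\partial U)$. ▲

Directly from the definition, the cone to a product is the product of the cones, and the cone to a whole space is that space. We need one more standard rule. If $\Phi$ is a $C^1$ diffeomorphism of the ambient space, then

$$C_{\Phi(K)}(\Phi(a))=\nabla\Phi(a)\,C_K(a).\tag{1}$$

Indeed, let $v\in C_K(a)$, $h_n\to0+$ and $\Phi(a_n)\to\Phi(a)$ with $a_n\in K$. Then $a_n\to a$. With $v_n$ as in Definition 1, the quotients $(\Phi(a_n+h_nv_n)-\Phi(a_n))/h_n$ tend to $\nabla\Phi(a)v$. This gives the inclusion $\supset$, and the same argument for $\Phi^{-1}$ gives the other one.

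Exchanging the two coordinates also shows that $C(G^{-1})(b,a)=CG(a,b)^{-1}$.

**Definition 2**

Let $b_0\in G(a_0)$. The map $G^{-1}$ is *pseudo-Lipschitz* around $(b_0,a_0)$ if there are a constant $\ell>0$, neighborhoods $\mathcal U\subset\mathcal V$ of $a_0$ and a neighborhood $\mathcal W$ of $b_0$ with the following property. For all $b,b'\in\mathcal W$, the set $G^{-1}(b)\cap\mathcal U$ is nonempty, and each of its points is at distance at most $\ell\|b-b'\|$ from $G^{-1}(b')\cap\mathcal V$. ▲

## 2. REGULARITY OF SOLUTIONS AND MULTIPLIERS

Let $X,Y,U,V$ and $F$ be as in the Introduction. The two objective functions add up to

$$\big[U(x)+U^*(p-A^*q)-\langle p-A^*q,x\rangle\big]+\big[V(Ax+y)+V^*(q)-\langle q,Ax+y\rangle\big].$$

Both brackets are nonnegative by the Fenchel–Young inequality. Hence $(x,q)\in F^{-1}(p,y,A)$ exactly when both vanish, that is, when

$$p-A^*q\in\partial U(x),\qquad y+Ax\in\partial V^*(q).\tag{1}$$

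Fenchel's duality theorem (Rockafellar [1], Corollary 31.2.1) says that both minima are attained and add up to zero, so that (1) has a solution, provided that

$$y\in\operatorname{Int}(\operatorname{Dom}V-A\operatorname{Dom}U),\qquad p\in\operatorname{Int}(A^*\operatorname{Dom}V^*+\operatorname{Dom}U^*).\tag{2}$$

This existence statement for a fixed parameter is also Aubin's starting point.

**Theorem 1.** *Let $(p_0,y_0,A_0)$ satisfy (2), let $(x_0,q_0)\in F^{-1}(p_0,y_0,A_0)$, and assume that the matrix $M$ of the Introduction maps $X\times Y$ onto itself.*

*a) On a neighborhood of $(p_0,y_0,A_0)$, the set $F^{-1}(p,y,A)$ consists of exactly one point, which is a Lipschitz function of $(p,y,A)$. In particular, $F^{-1}$ is pseudo-Lipschitz around $(p_0,y_0,A_0;x_0,q_0)$.*

*b) The pair $(\delta x,\delta q)$ belongs to $CF^{-1}(p_0,y_0,A_0;x_0,q_0)(\delta p,\delta y,\delta A)$ if and only if*

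$$\begin{pmatrix}\delta x\\ \delta q\end{pmatrix}\in M^{-1}\begin{pmatrix}\delta p-\delta A^*q_0\\ \delta y+\delta A\,x_0\end{pmatrix}.$$

▲

We abbreviate $z=(x,q)$, $w=(p,y)$ and $\theta=(w,A)$, and we set

$$T(z):=\partial U(x)\times\partial V^*(q),\qquad S_Az:=(A^*q,-Ax),\qquad R_z\theta:=w-S_Az.$$

The map $T$ is monotone, the operator $S_A$ is skew-symmetric, and $R_z$ is a linear operator depending continuously on $z$. System (1) says that $\theta\in F(z)$ if and only if $R_z\theta\in T(z)$.

If $\theta\in F(z)$ and $\theta'\in F(z')$, monotonicity gives $\langle R_z\theta-R_{z'}\theta',z-z'\rangle\ge0$. The vector $R_{z'}\theta'-R_z\theta'=S_{A'}(z-z')$ is orthogonal to $z-z'$. Therefore

$$\langle R_z(\theta-\theta'),\,z-z'\rangle\ge0.\tag{3}$$

Under the assumptions of Theorem 1, we now establish the derivative formula, the existence of solutions, and the estimate.

**Lemma 1**

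*We have $\delta\theta\in CF(z_0,\theta_0)(\delta z)$ if and only if $R_{z_0}\delta\theta\in M(\delta z)$.* ▲

**Proof**

The diffeomorphism $(z,w,A)\mapsto(z,w-S_Az,A)$ carries $\operatorname{graph}F$ onto $\operatorname{graph}T\times L(X,Y)$. Its derivative at $(z_0,\theta_0)$ sends $(\delta z,\delta\theta)$ to $(\delta z,\,R_{z_0}\delta\theta-S_{A_0}\delta z,\,\delta A)$. By the rules of Section 1, the inclusion $\delta\theta\in CF(z_0,\theta_0)(\delta z)$ is thus equivalent to

$$R_{z_0}\delta\theta\in CT(z_0,R_{z_0}\theta_0)(\delta z)+S_{A_0}\delta z.$$

Since $\partial V^*=(\partial V)^{-1}$, the rules for products and inverses identify the right-hand side with $M(\delta z)$. ■

**Lemma 2**

*The set $F^{-1}(\theta)$ is nonempty for all $\theta$ near $\theta_0$.* ▲

**Proof**

By (2), the point $y_0$ is interior to a simplex with vertices $b_i-A_0a_i$, where $a_i\in\operatorname{Dom}U$ and $b_i\in\operatorname{Dom}V$. For $(y,A)$ near $(y_0,A_0)$, the point $y$ is interior to the simplex with vertices $b_i-Aa_i$, which lies in the convex set $\operatorname{Dom}V-A\operatorname{Dom}U$. The second condition in (2) persists for the same reason, so Fenchel's theorem applies. ■

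**Lemma 3**

*There is an integer $N\ge1$ such that*

$$\min(1,\|z'-z\|)\le N^2\|\theta'-\theta\|\tag{4}$$

*whenever $\theta\in F(z)$, $\theta'\in F(z')$, $\|z-z_0\|\le1/N$ and $\|\theta-\theta_0\|\le1/N$.* ▲

Note that $z'$ is not required to be near $z_0$.

**Proof**

Suppose that for each $n$ the statement with $N=n$ fails at $(z_n,\theta_n)$ and $(z_n',\theta_n')$. Then $(z_n,\theta_n)\to(z_0,\theta_0)$ and $r_n:=\|z_n'-z_n\|>0$. Choose the step

$$h_n:=\frac{\min(1,r_n)}{n}.$$

The three numbers $h_n$, $h_n/r_n$ and $\|\theta_n'-\theta_n\|/h_n$ are at most $1/n$. Passing to a subsequence, we may assume that $e_n:=(z_n'-z_n)/r_n$ converges to a unit vector $e$.

Since $M$ is surjective, $e\in M(u)$ for some $u$. The variation $\xi:=(e,0)$, whose operator component is zero, satisfies $R_{z_0}\xi=e$. Hence $\xi\in CF(z_0,\theta_0)(u)$ by Lemma 1. The definition of the Clarke derivative provides $u_n\to u$ and $\xi_n\to\xi$ with

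$$\theta_n+h_n\xi_n\in F(z_n+h_nu_n).$$

Apply (3) to this point of the graph and to $(z_n',\theta_n')$, and divide by $h_nr_n$:

$$0\le\Big\langle R_{z_n+h_nu_n}\Big(\xi_n-\frac{\theta_n'-\theta_n}{h_n}\Big),\ \frac{h_n}{r_n}u_n-e_n\Big\rangle.$$

The right-hand side converges to $\langle R_{z_0}\xi,-e\rangle=-1$, a contradiction. ■

**Proof of Theorem 1**

Part b) is Lemma 1. For a), let $\mathcal W$ be a ball around $\theta_0$, of radius less than $1/(2N^3)$, on which $F^{-1}$ has nonempty values. Take $\theta,\theta'\in\mathcal W$ and any $z\in F^{-1}(\theta)$, $z'\in F^{-1}(\theta')$.

Lemma 3, applied to $(z_0,\theta_0)$ and $(z,\theta)$, shows that $\|z-z_0\|<1/N$. It therefore applies to $(z,\theta)$ and $(z',\theta')$ as well. The right-hand side of (4) is less than $1$, so

$$\|z'-z\|\le N^2\|\theta'-\theta\|.$$

This is the Lipschitz estimate, and the case $\theta'=\theta$ gives uniqueness. ■

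## 3. THE INVERSE FUNCTION THEOREM

For a map that is not monotone, solutions have to be constructed. One minimization is enough, and the proof uses only the two definitions of Section 1.

**Theorem 1** (Aubin [1], Section 3). *Let $G$ be a set-valued map with closed graph between finite dimensional spaces, and let $y_0\in G(x_0)$. If $CG(x_0,y_0)$ is surjective, then $G^{-1}$ is pseudo-Lipschitz around $(y_0,x_0)$.* ▲

**Proof**

a) We claim that some integer $N\ge1$ has the following property. If $y\in G(x)$, and if $\|x-x_0\|$, $\|y-y_0\|$ and $\|y'-y_0\|$ are at most $N^{-2}$, then

$$\|x'-x\|\le N\|y'-y\|\quad\text{for some }x'\in G^{-1}(y').\tag{1}$$

Suppose that for each $n$ the property with $N=n$ fails at $(x_n,y_n,y_n')$. The continuous coercive function

$$f_n(a,b):=\|a-x_n\|+n\|b-y_n'\|$$

attains its minimum over the closed graph of $G$ at a point $(a_n,b_n)$, and

$$f_n(a_n,b_n)\le f_n(x_n,y_n)=n\|y_n-y_n'\|\le2/n.$$

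Hence $(a_n,b_n)\to(x_0,y_0)$ and $h_n:=\|y_n'-b_n\|\to0$. Moreover $h_n>0$, since otherwise $x'=a_n$ would satisfy (1).

Along a subsequence, the unit vectors $e_n:=(y_n'-b_n)/h_n$ converge to some $e$. Choose $u$ with $e\in CG(x_0,y_0)(u)$. There exist $(u_n,v_n)\to(u,e)$ with $b_n+h_nv_n\in G(a_n+h_nu_n)$. By minimality,

$$0\le\frac{f_n(a_n+h_nu_n,\,b_n+h_nv_n)-f_n(a_n,b_n)}{nh_n}\le\frac{\|u_n\|}{n}+\|v_n-e_n\|-1.$$

The last expression tends to $-1$. This contradiction proves the claim.

b) Let $\mathcal W$ be the closed ball of radius $N^{-3}$ around $y_0$. Let $\mathcal U$ and $\mathcal V$ be the closed balls of radii $N^{-2}$ and $3N^{-2}$ around $x_0$. The claim with $(x,y)=(x_0,y_0)$ shows that $G^{-1}(y')$ meets $\mathcal U$ for every $y'\in\mathcal W$. If $y,y'\in\mathcal W$ and $x\in G^{-1}(y)\cap\mathcal U$, the point $x'$ of (1) lies in $\mathcal V$. Thus $G^{-1}$ is pseudo-Lipschitz with $\ell=N$. ■

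**Remark**

In Section 2, the interiority conditions serve only to prove Lemma 2. The graph of $F$ is closed, because the graphs of $\partial U$ and $\partial V^*$ are. If $M$ is surjective, so is $CF(z_0,\theta_0)$, by Lemma 1. The theorem above can therefore replace Lemma 2. Hence, once a solution $(x_0,q_0)$ with surjective $M$ is given, Theorem 1 of Section 2 holds without assuming the interiority conditions. Aubin's argument does not need them at that stage either.

## REFERENCES

Aubin, J.-P.

[1] Lipschitz behavior of solutions to convex minimization problems. IIASA Working Paper WP-81-76 (1981). Published in Math. Oper. Res. 9(1984):87–111.

Benko, M. and R.T. Rockafellar

[1] Primal-dual stability in local optimality. arXiv:2401.00601.

Dontchev, A.L., M. Quincampoix and N. Zlateva

[1] Aubin criterion for metric regularity. J. Convex Anal. 13(2006):281–297.

Dontchev, A.L. and R.T. Rockafellar

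[1] Implicit Functions and Solution Mappings. Second edition. Springer (2014).

Gfrerer, H.

[1] On strict proto-differentiability of set-valued mappings. arXiv:2411.01346.

Gfrerer, H. and J.V. Outrata

[1] Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684.

Graves, L.M.

[1] Some mapping theorems. Duke Math. J. 17(1950):111–114.

Hiriart-Urruty, J.-B.

[1] A short proof of the variational principle for approximate solutions of a minimization problem. Amer. Math. Monthly 90(1983):206–207.

Kenderov, P.

[1] Semi-continuity of set-valued monotone mappings. Fund. Math. 88(1975):61–69.

Mordukhovich, B.S.

[1] Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions. Trans. Amer. Math. Soc. 340(1993):1–35.

Rockafellar, R.T.

[1] Convex Analysis. Princeton University Press (1970).

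[2] Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. H. Poincaré Anal. Non Linéaire 2(1985):167–184.

Rockafellar, R.T. and R.J-B. Wets

[1] Variational Analysis. Springer (1998).
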